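# The Complexity of Lotteries over Stationary Strategies in Stochastic Games with One State per Player

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted general-sum stochastic games in which each player controls a single state. Stationary Nash and coarse correlated equilibria are PPAD-hard in these games, even when they are turn-based. We ask what happens if a mediator instead draws one stationary strategy profile before play and privately tells each player her part.

First, we give a deterministic algorithm that finds an ε-coarse correlated equilibrium of this kind in polynomial time, with both ε and the discount factor written in binary. The guarantee covers pure stationary deviations, and all stationary deviations when the number of actions per player is bounded. Second, we show that the problem becomes PPADS-hard if the mediator's distribution must be an explicit list of *pure* profiles. This holds for ε in binary, in turn-based games with at most four actions per player and any fixed rational discount factor. The algorithm rests on a convex program that converts randomization before play into randomization during play, for all players simultaneously.

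## 1 Introduction

Stochastic games [Sha53] model players who act repeatedly on a shared Markov state. Jin, Muthukumar and Sidford [JMS22] isolated the class O-SimSG, in which every player controls one state. They reduced the computation of stationary Nash equilibrium (NE) in general discounted games to this class. They also proved PPAD-hardness for its turn-based subclass O-TBSG, with two actions per player.

As they observe, the usual form of correlation does not help. A stationary coarse correlated equilibrium (CCE) correlates the players who act at the same state, and a turn-based game has only one such player. Aumann's mediator [Aum74] can do more. By drawing a whole stationary strategy at the outset, it correlates behavior across states. We call its distribution a *lottery*, and ask: *"how hard is it to find an equilibrium lottery?"* The answer depends on what the lottery may contain.

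**Randomized strategies:** No-regret learning finds approximate equilibrium lotteries by sampling, in time polynomial in $1/\epsilon$ and the horizon $1/(1-\gamma)$ [HM00]. The standard route to higher precision [PR08] needs expected utilities under product distributions over pure strategies. These are not the values of randomized stationary strategies, since a player who revisits her state draws a fresh action. We use the determinant $\det(I-\gamma P^\pi)$ to get around this mismatch. The resulting algorithm is deterministic and polynomial in $\log(1/\epsilon)$ and $\log(1/(1-\gamma))$. It applies in particular to the hard instances of [JMS22].

**Pure strategies:** In normal-form games one can replace every randomized recommendation by a sampled pure one. Here that step changes payoffs, and the loss is computational. Finding an equilibrium lottery over pure strategies to high precision is PPADS-hard. The class PPADS contains PPAD, strictly so relative to an oracle [BCE+98].

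**Summary and scope:** Table 1 places the two results next to those of [JMS22]. Our algorithm assumes one state and one initial distribution per player. Deviations are stationary and are chosen without seeing the recommendation.

| | One strategy (NE) | Lottery (CCE) |
|---|---|---|
| Pure | may not exist; NP-hard [JMS22] | **PPADS-hard** (Theorem 2) |
| Randomized | PPAD-hard [JMS22] | **Polynomial** (Theorem 1) |

*Table 1: O-TBSGs, with ε in binary and pure stationary deviations.*

**Paper organization:** Section 2 gives definitions, Section 3 an overview, and Section 4 related work. The proofs are in Sections 5–7.

## 2 Preliminaries

**Games.** An O-SimSG has states $\mathcal S$, players $[n]$ and a discount factor $\gamma\in(0,1)$. Player $i$ acts only at state $s_i$, choosing from $\mathcal A_i$. Each state and joint action there determine a transition distribution and a reward in $[-1,1]$ for every player. All data are rational and listed explicitly. In an O-TBSG the $s_i$ are distinct. States without a choice belong to dummy players with one action.

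**Strategies and utilities.** A (stationary) *policy* of player $i$ is a distribution $\pi_i$ on $\mathcal A_i$, sampled afresh at each visit. A *strategy* $\pi$ is a profile of policies, and it is *pure* if all of them are point masses. It induces a transition matrix $P^\pi$ and reward vectors $r_i^\pi$. The utilities are
$$u_i(\pi)=q_i^\top(I-\gamma P^\pi)^{-1}r_i^\pi ,$$
where the initial distributions $q_i$ are part of the input. This covers a common initial state, as well as the uniform and own-state conventions of [JMS22]. Put $H=1/(1-\gamma)$. Then $|u_i|\le H$, and the resolvent identity gives
$$|u_i(\pi)-u_i(\pi')|\le H^2\sum_j\|\pi_j-\pi_j'\|_1. \tag{1}$$

**Lotteries.** A *lottery* $\mu$ is an explicit list of strategies with probabilities. It is *pure* if all its strategies are. A *deviation* is a pair $\xi=(i,\rho)$, where $\rho$ is a policy of player $i$. Its *gain* is
$$\Gamma_\xi(\pi)=u_i(\rho,\pi_{-i})-u_i(\pi).$$
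A lottery is an *ε-CCE against* a set of deviations if $\mathbb E_\mu\Gamma_\xi\le\epsilon$ for each $\xi$ in the set.

For a single strategy, pure deviations suffice by pseudo-linearity [JMS22]. That property is not preserved by averaging, so we treat randomized deviations separately. A pure 0-CCE against pure deviations always exists, and a basic solution of its linear program has polynomial size.

**PPADS.** Circuits $\mathsf S,\mathsf P:\{0,1\}^\nu\to\{0,1\}^\nu$ define an edge $a\to b$ when $a\ne b$, $\mathsf S(a)=b$ and $\mathsf P(b)=a$. In SinkOfALine, vertex $0$ has an outgoing edge and no incoming edge. The task is to find a *sink*, a vertex with an incoming edge and no outgoing edge. This problem is complete for PPADS [Pap94, BCE+98].

**Optimization tools.** We use three standard facts.

- **(E)** [GLS88, §6.4–6.5] Suppose a procedure takes a rational point of $\mathbb R^d$ and either stops or returns a violated linear inequality of bit length at most $L$. With $\mathrm{poly}(d,L)$ time and calls, the ellipsoid method either makes it stop or collects an infeasible system of returned inequalities.
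- **(C)** [GLS88, Theorem 4.3.13] A convex function that can be evaluated to any precision in polynomial time can be minimized over a box to error $\delta$, in time polynomial in the input size and $\log(1/\delta)$.
- **(R)** [Ren92] For a densely represented polynomial in a fixed number of variables, a rational $\delta$-maximizer over a box can be found in time polynomial in the input size and $\log(1/\delta)$.

## 3 Overview of results and techniques

### 3.1 Lotteries over randomized strategies

**Theorem 1.** *Given an O-SimSG and $\epsilon>0$, with $\gamma$ and $\epsilon$ in binary, a lottery that is an ε-CCE against pure stationary deviations can be computed in deterministic polynomial time. For every fixed $k$, if each player has at most $k$ actions, the same holds against all stationary deviations.*

By duality, it suffices to answer any distribution over deviations with a strategy against which it gains almost nothing on average. So we need a policy for each player that earns as much as her given distribution over policies. The right policy depends on how often play returns to her state, and hence on everyone else's policy. Section 5 shows that this fixed-point problem is the optimality condition of an efficiently computable convex function. Section 6 combines it with the ellipsoid method.

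### 3.2 Lotteries over pure strategies

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. Given an O-TBSG with discount factor $\gamma$, and $\epsilon>0$ in binary, it is PPADS-hard to find a pure lottery that is an ε-CCE against pure deviations. This holds with at most four actions per player and a common initial state.*

In particular, it is PPADS-hard to list an exact correlated equilibrium of the finite game whose strategies are the pure stationary policies.

We fix a distribution over deviations for each player and make the total gain positive at every pure strategy that does not encode a sink. The difficulty is that each utility is the value of a Markov chain, whereas the argument needs a test that an entire circuit computation is correct. We assemble this test from functions $1/(1-\theta^4(Q+k))$, which arise from loops in the chain. Here $Q$ is an integer score of polynomial range, so polynomially many such functions span all functions of $Q$. Auxiliary players then cancel the unwanted terms.

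## 4 Related work

**Stationary equilibria:** PPAD-hardness in turn-based games was proved in [JMS22] and, for two players, in [DGZ22]. It was later sharpened [HN25] and extended to single-controller games [FKPP26]. These results concern a single stationary strategy, possibly correlated within each state.

**Correlation before play:** Anagnostides et al. [ADF+26] compute normal-form correlated equilibria of finite-horizon games in time polynomial in $1/\epsilon$, for a fixed number of players. Their policies depend on time, and their deviations are stronger than ours. Foster, Golowich and Kakade [FGK23] prove hardness for sparse mixtures when deviations may depend on history. Cai et al. [CDL+24] treat non-concave games with finitely many deviations by sampling, with polynomial dependence on $1/\epsilon$.

**High precision:** Our outer loop is the ellipsoid-against-hope method of [PR08, JL15], in the minimax form of [FP24]. Hart and Nisan [HN18] show that exact correlated equilibria need exponentially many payoff queries in black-box games. We borrow their idea of forcing a point of non-positive total regret into the support. Theorem 2 has to realize it in an explicitly given game. For a different PPADS-complete equilibrium problem, see [KPPY26].

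**Determinants and scaling:** The determinant appears in the potential function for localized rewards in [JMS22]. Its multilinearity underlies the formula of Attia and Oliu-Barton [AO19] for zero-sum values. Matching marginals by minimizing a log-partition function is the maximum-entropy method [AGM+10, SV14]. Lemma 2 combines these ideas into an algorithmic analogue of Kuhn's theorem [Kuh53] for stationary policies.

## 5 Foundational properties of O-SimSGs

Write $D(\pi)=\det(I-\gamma P^\pi)$.

**Lemma 1.** *The functions $D$ and $D\cdot u_i$ are affine in each policy, and $H^{-|\mathcal S|}\le D\le 2^{|\mathcal S|}$. Hence, if $\pi_i=\sum_l\kappa_{i,l}\rho_{i,l}$ is a convex combination of policies, then*
$$u_i(\pi)=\sum_l m_{i,l}\,u_i(\rho_{i,l},\pi_{-i}),\qquad m_{i,l}=\frac{\kappa_{i,l}\,D(\rho_{i,l},\pi_{-i})}{D(\pi)},\qquad \sum_l m_{i,l}=1. \tag{2}$$

*Proof.* Only row $s_j$ of the matrix $[\,I-\gamma P^\pi\mid r_i^\pi\,]$ depends on $\pi_j$, and it does so affinely. Cramer's rule gives the first claim, and (2) follows. The eigenvalues of $I-\gamma P^\pi$ lie within $\gamma$ of $1$, and the non-real ones come in conjugate pairs. This gives the bounds on $D$. ∎

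**Lemma 2 (Simultaneous conversion).** *Suppose each player $i$ is given a list of rational policies $\rho_{i,l}$ with rational probabilities $y_{i,l}>0$. For $\delta>0$ in binary, one can compute in polynomial time a strategy $\pi$ with*
$$\Big|u_i(\pi)-\sum_l y_{i,l}\,u_i(\rho_{i,l},\pi_{-i})\Big|\le\delta\quad\text{for all } i.$$
*The bit length of $\pi$ is polynomial in the size of the game and $\log(1/\delta)$, independently of the lists.*

*Proof.* For a real vector $z=(z_{i,l})$, let $\kappa_{i,l}(z)\propto y_{i,l}e^{z_{i,l}}$, normalized for each $i$. Let $\pi(z)$ and $m(z)$ be the corresponding strategy and weights in (2). Define
$$\Psi(z)=\log\sum_{l_1,\dots,l_n}D(\rho_{1,l_1},\dots,\rho_{n,l_n})\prod_i y_{i,l_i}e^{z_{i,l_i}}\;-\;\langle y,z\rangle .$$
By Lemma 1,
$$\Psi(z)=\log D(\pi(z))+\sum_i\log\sum_l y_{i,l}e^{z_{i,l}}-\langle y,z\rangle ,$$
so $\Psi$ can be evaluated to any precision in polynomial time.

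Differentiating gives $\nabla\Psi(z)=m(z)-y$. Since $D>0$, the Hessian is the covariance matrix of a random 0/1 vector with exactly $n$ ones. Thus $\Psi$ is convex and its Hessian has norm at most $n$.

Next we locate a minimizer. Consider the continuous map on weights $\kappa$ given by
$$\kappa'_{i,l}\propto y_{i,l}/D(\rho_{i,l},\pi_{-i}),$$
where $\pi$ is the strategy defined by $\kappa$. By Brouwer's theorem it has a fixed point, and there $m=y$. So $z^*_{i,l}=-\log D(\rho_{i,l},\pi_{-i})$ is a global minimizer, and $\|z^*\|_\infty\le|\mathcal S|\log(2H)$.

Apply (C) on a slightly larger box to find $z$ with $\Psi(z)\le\Psi(z^*)+\delta'$. The Hessian bound gives $\|m(z)-y\|_2^2\le2n\delta'$. If the lists have total length $N$, then by (2) the error at $\pi(z)$ is at most $H\sqrt{2nN\delta'}$. Choose $\delta'$ to make this at most $\delta/2$. Finally, round $\pi(z)$ to a fixed rational grid, moving it by at most $\delta/(4H^2)$ in total $\ell_1$ distance. By (1), this adds at most $\delta/2$. ∎

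## 6 A polynomial-time algorithm for lotteries

We now prove Theorem 1. Assume $\epsilon\le1$ and put $\delta=\epsilon/5$.

### 6.1 Linearizing the deviations

**Lemma 3.** *In either case of Theorem 1, there are a family $\Xi$ of deviations, a polynomial dimension $d$, and a number $B$ of polynomial bit length, together with maps $\psi:\Xi\to[0,1]^d$ and $\pi\mapsto c(\pi)\in[-B,B]^d$. Both maps take rational inputs to rational outputs in polynomial time, and:*

1. *$|\langle\psi(\xi),c(\pi)\rangle-\Gamma_\xi(\pi)|\le\delta$ for all $\xi\in\Xi$ and all $\pi$.*
2. *The gain of each permitted deviation is uniformly within $\delta$ of the gain of some $\xi\in\Xi$.*
3. *Given $v\in[-1,1]^d$ and $\tau>0$, one can find in polynomial time a $\xi\in\Xi$ that maximizes $\langle v,\psi(\xi)\rangle$ up to $\tau$. Its bit length is bounded independently of $v$.*

*Proof.* For pure deviations, let the $\psi(\xi)$ be distinct unit vectors and let $c(\pi)$ list the gains.

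Now suppose each player has at most $k$ actions, and let $L=\lceil\log_2(2kH^2/\delta)\rceil$. A *cell* consists of a player $i$ and a vector $\ell\in\{0,\dots,L\}^{\mathcal A_i}$. An element of $\Xi$ is a cell together with $t\in[1/2,1]^{\mathcal A_i}$, and it represents the policy $\rho(a)\propto2^{-\ell_a}t_a$.

Any policy takes this form after its entries are raised to at least $2^{-L}$ and renormalized. This moves it by at most $2k2^{-L}$ in $\ell_1$, so (1) gives property 2.

Within a cell, (2) gives
$$u_i(\rho,\pi_{-i})=\frac1s\sum_a p_at_a\,u_i(a,\pi_{-i}),\qquad s=\sum_a p_at_a\in[1/2,1],$$
where $p$ is the probability vector with $p_a\propto2^{-\ell_a}D(a,\pi_{-i})$. Replace $1/s$ by $\sum_{j<L}(1-s)^j$. This multiplies the utility by $1-(1-s)^L$, and so changes it by at most $H2^{-L}\le\delta$.

The gain is therefore within $\delta$ of a polynomial in $t$ of degree at most $L$, with coefficients bounded by $B=2^{L+1}H$. Let $c(\pi)$ list these coefficients, with one block per cell. Let $\psi(\xi)$ contain the monomials of $t$ in its own block and zeros elsewhere. Then $d\le n(L+1)^{2k}$ and property 1 holds.

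For property 3, apply (R) in every cell and round the best $t$ to a fixed grid. This is possible because the objective is $dL$-Lipschitz in $t$ for every $v\in[-1,1]^d$. ∎

### 6.2 Proof of Theorem 1

Let $\tau=\delta/(3B)$. We first show how to produce, for any rational $z\in[0,1]^d$, one of the following:

- **(a)** an inequality violated by $z$ and satisfied by all of $\psi(\Xi)$;
- **(b)** a strategy $\pi$ with $\langle z,c(\pi)\rangle<3\delta$.

In both cases the output will have polynomial bit length, bounded independently of $z$.

Run (E) on points $v\in\mathbb R^d$. If $v\notin[-1,1]^d$, return a box inequality. Otherwise obtain $\xi$ from property 3. If $v$ violates $\langle v,z-\psi(\xi)\rangle\ge3\tau$, return this inequality, and if not, stop.

If the run stops, then $\langle v,z\rangle\ge\langle v,\psi(\xi')\rangle+2\tau$ for all $\xi'\in\Xi$. Round $v$ and the threshold $\langle v,z\rangle-\tau$ to multiples of $\tau/(4d)$. The separation survives, which gives (a).

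Otherwise the returned inequalities are infeasible. By the minimax theorem, a linear program finds a distribution $\lambda$ on the returned deviations with
$$\|z-\mathbb E_\lambda\psi\|_1<3\tau .$$
Apply Lemma 2, giving each player the distribution $\lambda$ conditioned on her being the deviator. A player of zero mass gets an arbitrary policy. We obtain $\pi$ with $\mathbb E_\lambda\Gamma_\xi(\pi)\le\delta$. By property 1,
$$\langle z,c(\pi)\rangle<2\delta+3\tau B=3\delta,$$
which gives (b).

Now run (E) on points $z$. Return a box inequality if $z\notin[0,1]^d$, the inequality in case (a), and $\langle\,\cdot\,,c(\pi)\rangle\ge3\delta$ in case (b). This procedure never stops, so the run ends with an infeasible system.

Let $\mathcal P\supseteq\psi(\Xi)$ be the polytope cut from $[0,1]^d$ by the inequalities of type (a). Let $\pi^1,\dots,\pi^T$ be the strategies found. Infeasibility means that
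$$\max_{z\in\mathcal P}\ \min_{j}\ \langle z,c(\pi^j)\rangle<3\delta .$$
By the minimax theorem again, a linear program finds a lottery $\mu$ on these strategies with $\langle z,\mathbb E_\mu c\rangle<3\delta$ for all $z\in\mathcal P$. By properties 1 and 2, each permitted deviation gains at most $5\delta=\epsilon$. ∎

## 7 Computing pure lotteries is PPADS-hard for O-TBSGs

Take an instance of SinkOfALine. Redefine $\mathsf S(a)=a$ when $a$ has no outgoing edge, and $\mathsf P(b)=b$ when $b$ has no incoming edge. Then $\mathsf S$ never outputs $0$, and $\mathsf P(\mathsf S(a))\ne a$ exactly when $a$ is a sink. Assume that gates have at most two inputs and that circuit outputs are gate outputs.

### 7.1 From sinks to scores

Introduce Boolean *wires* $a,b,d,e\in\{0,1\}^\nu$, and one wire for each gate of $\mathsf S(a)$ and $\mathsf P(b)$. The *constraints* are the gate equations together with
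$$d_i=b_i\oplus\mathsf S_i,\qquad e_i=a_i\oplus\mathsf P_i,\qquad d_i=0,\qquad e_i=0,\qquad b_i=0,$$
where $\mathsf S_i,\mathsf P_i$ are the output wires. Let $m$ be the number of constraints.

Each constraint $C$ has a *label*, which ranges over its at most four satisfying assignments. Wires and labels are the *variables*, and $x$ denotes an assignment to all of them. We say that $C$ *holds* if its label agrees with its wires. Let $E_j$ average a function of $x$ uniformly over variable $j$.

For a wire $w$ put $h_w=x_w$. For a label put
$$h_C=\sum_{w\in C}\begin{cases}2x_w&\text{if the label assigns }0\text{ to }w,\\ 1&\text{otherwise.}\end{cases}$$
Then $h_C-\sum_{w\in C}x_w$ counts the wires on which the label is wrong. Let $K=(6m+1)^6$. A *table* is a function $\{0,\dots,K-1\}\to\mathbb Q$.

**Lemma 4.** *One can construct in polynomial time a list of steps $t$. Each has a variable $j_t$, a table $T_t$ and a score $Q_t=\sum_jq_{t,j}h_j<K$, where the $q_{t,j}$ are nonnegative integers of sum less than $K$. Moreover:*

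1. *The value of $Q_t$ after $j_t$ is reset is efficiently computable from $Q_t(x)$ and the new value of $j_t$.*
2. *The function $\Phi=\sum_t(E_{j_t}-I)[T_t(Q_t)]$ is at least $1$ at every $x$ whose $a$-part is not a sink.*

*Proof.* Form three lists of constraints, each constraint having a designated *pivot* wire. Gates appear in topological order and pivot on their outputs. Unary constraints pivot on their only wire.

- $\mathcal L_1$: $d=0$; the gates of $\mathsf S$; the XOR equations for $d$, with pivots $b_i$; the gates of $\mathsf P$; the XOR equations for $e$, with pivots $e_i$.
- $\mathcal L_2$: $e=0$; the gates of $\mathsf P$; the XOR equations for $e$, with pivots $a_i$; the gates of $\mathsf S$; the XOR equations for $d$, with pivots $d_i$.
- $\mathcal L_3$: $b=0$, followed by $\mathcal L_2$.

Each constraint determines its pivot from its other wires, and the pivot occurs in no earlier constraint of the list.

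Let $W_r$ indicate that all constraints of $\mathcal L_r$ hold. Start from $W_r$ and go through the list backwards, averaging first over the label of each constraint $C$ and then over its pivot. The first average replaces "$C$ holds" by "the wires satisfy $C$" and divides by the number of label values. The second removes that condition and divides by two.

We end with a constant $\omega_r$, where $\omega_1=\omega_2=2^\nu\omega_3$. By telescoping, $\omega_r-W_r$ is a sum of terms $(E_j-I)f$, one per average. These terms are our steps, scaled so that
$$\Phi=\frac{(\omega_1-W_1)-(\omega_2-W_2)+(\omega_3-W_3)}{\omega_3}=1+\frac{W_2-W_1-W_3}{\omega_3}.$$
Always $W_2\ge W_3$. If $W_1=1$ and $a$ is not a sink, then $b=\mathsf S(a)\ne0$ and $\mathsf P(b)=a$, so $W_2=1$ and $W_3=0$. This gives the bound in property 2.

It remains to write each $f$ as a function of a score. For a step belonging to $C$, let $Q_t$ have these six digits in base $6m+1$:

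- the sum of $h_{C'}$ over the constraints $C'$ that precede $C$;
- the sum of $\sum_{w\in C'}x_w$ over the same $C'$;
- one digit for each wire of $C$, padded with zeros to three digits;
- $h_C$ in a label step, and $0$ in a pivot step.

The preceding constraints all hold exactly when the first two digits agree. The other digits tell whether the wires satisfy $C$ and, in a label step, whether $C$ holds. So $f$ is a function of $Q_t$. Resetting $j_t$ changes only one digit, to a value determined by the wire digits and the new value of $j_t$. This gives property 1. On malformed digit strings, let the table be zero and let resetting do nothing. ∎

### 7.2 The game

The states are a *start*, a *hub*, a terminal state, the variables, and two kinds of *switches*:

- a *station* $c=(t,k)$ for each step $t$ and each $k\in[K]$;
- a *flag* $f$ for each $f\in\{K+1,\dots,2K\}$.

Each state has its own player. A variable chooses its value, a switch chooses *on* or *off*, and the other three players have one action. All utilities are evaluated from the start. Let $n$ be the number of states and put $\theta=\gamma/(20n)$.

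**Coefficients.** For $k\in[2K]$ define the table
$$g_k(q)=\frac1{1-\theta^4(q+k)}.$$
Cauchy matrices are invertible, so $(g_k)_{k\le K}$ and $(g_f)_{f>K}$ are both bases of the space of tables. Write $T_t=\sum_{k\le K}\beta_{(t,k)}g_k$. By property 1 of Lemma 4, for each station $c=(t,k)$ we can compute a table $\Delta_c$ with
$$\Delta_c(Q_t)=(E_{j_t}-I)[\beta_c\,g_k(Q_t)].$$
Define $\alpha$ and $\lambda$ by the following identities of tables:
$$\sum_{k\le K}\alpha_{(t,k)}g_k=\sum_{k\le K}\Delta_{(t,k)},\qquad \Delta_c-\alpha_cg_k=\sum_f\lambda_{c,f}\,g_f. \tag{3}$$
The definition of $\Phi$ and the independence of the $g_f$ give
$$\sum_{c=(t,k)}\alpha_c\,g_k(Q_t)=\Phi,\qquad \sum_{k\le K}\lambda_{(t,k),f}=0\quad\text{for all }t,f. \tag{4}$$
Let $R\ge1$ bound all $|\alpha|,|\beta|,|\lambda|$, and put $M=\lceil4R\theta^{-14}\rceil$. All these numbers are computable in polynomial time.

**Transitions.** The *weight* of a transition is $\gamma$ times its probability. All unlisted probability goes to the terminal state, which is absorbing and pays nothing.

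| State and action | Transitions, with weights |
|---|---|
| start | each flag: $\theta$; hub: $M^{-3}$ |
| hub | each station: $\theta$ |
| wire with value 1 | hub: $\theta$ |
| label | each wire it assigns 0: $2\theta$; hub: $\theta^2$ per wire it assigns 1 |
| station $(t,k)$, on | wire $w$: $\theta^2q_{t,w}$; label $C$: $\theta q_{t,C}$; hub: $\theta^3k$; flag $f$: $\theta^2(f-k)$ |
| flag, on | hub: $\theta$; each other flag: $M^{-6}$ |

The listed weights out of each state sum to at most $\gamma/2$. The paths from a wire $w$ to their first visit of the hub have total weight $\theta h_w$. From a label $C$ they have total weight $\theta^2h_C$.

**Rewards.** Rewards are paid only at switches that are on. Each is a main part minus a penalty, and unlisted rewards are zero. Throughout, $c=(t,k)$.

| Recipient | Paid at | Main part | Penalty |
|---|---|---|---|
| variable $j_t$ | station $c$ | $M^3\beta_c/\theta$ | $0$ |
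| station $c$ | itself | $M^3\alpha_c/\theta$ | $M^2$ |
| station $c$ | another station | $0$ | $M^7$ |
| station $c$ | flag $f$ | $M^6\lambda_{c,f}/(\theta^5(f-k))$ | $0$ |
| flag $f$ | itself | $0$ | $M^{-1}$ |
| flag $f$ | station $c$ | $-M^6\lambda_{c,f}/\theta^3$ | $M^4$ |
| flag $f$ | another flag | $0$ | $M^7$ |

All rewards have absolute value at most $M^7$. We normalize them at the end.

### 7.3 The total gain

Write a pure strategy as $(x,Z)$, where $Z$ is the set of switches that are on. For a switch $i$, let $U_i$ be her utility when on minus her utility when off, with the other actions fixed.

Let each variable deviate to a uniformly drawn pure policy. Let each switch deviate to the pure policy *on* with probability $M^{-6}$, and to *off* otherwise. The expected gains of these unilateral deviations sum to
$$F(x,Z)=\sum_{j}(E_j-I)u_j-\sum_{i\in Z}U_i+M^{-6}\sum_{i}U_i ,$$
where $j$ ranges over variables and $i$ over switches.

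**Lemma 5.** *If the $a$-part of $x$ is not a sink, then $F(x,Z)\ge M^{-7}$ for every $Z$.*

*Proof.* Let $w_i$ be the total weight of paths from the start to their first visit of $i$. With $i$ turned on, let $G(i,l)$ be the total weight of paths from $i$ to $l$. An off switch ends all payments, so
$$U_i=w_i\sum_{l\in Z\cup\{i\}}G(i,l)\,r_{i,l},$$
where $r_{i,l}$ is the reward of $i$ at $l$. Split $U_i=A_i-B_i$ into its main part and its penalty $B_i\ge0$. Then
$$F=F_0+\sum_{i\in Z}B_i-M^{-6}\sum_iB_i ,$$
where $F_0$ is $F$ computed from the main parts alone.

**General bounds.** The non-terminal paths out of any state have total weight at most $2$. Hence $u_j=O(M^3)$, $A_i=O(M^6)$ and $B_i=O(M^7)$. Every $O(\cdot)$ in this proof hides a factor of at most $R\theta^{-7}$, since the coefficients of powers of $M$ in the rewards are at most $R\theta^{-5}$ and $n\le1/(20\theta)$.

The transition table gives $w_f\ge\theta$. If a flag is on, then $w_c\ge\theta^3$. If none is, then $\theta M^{-3}\le w_c\le M^{-3}$, and so $u_j,A_c=O(1)$.

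For switches that are on, with $c\ne c'$,
$$G(i,i)\ge1,\qquad G(c,c')\ge\theta^4,\qquad G(f,c)\ge\theta^2 .$$
For distinct flags that are on, $G(f,f')\ge\theta^4$ if a station is on. Otherwise $M^{-6}\le G(f,f')\le2M^{-6}$.

**One station.** Suppose $c=(t,k)$ is the only switch that is on. The paths that first return to $c$ have total weight $\theta^4(Q_t+k)$. Thus $G(c,c)=g_k(Q_t)$, while $w_c=\theta M^{-3}$. Therefore
$$A_c=\alpha_c\,g_k(Q_t),\qquad u_{j_t}=\beta_c\,g_k(Q_t), \tag{5}$$
and the other variables have utility zero. As $A_c$ does not depend on $c$'s own action, its formula also holds when $Z=\emptyset$.

**One station and one flag.** Suppose exactly $c$ and $f$ are on. The route through $f$ adds $\theta^4(f-k)$ to the return weight. Hence
$$G(c,c)=g_f(Q_t),\qquad G(c,f)=\theta^2(f-k)\,g_f(Q_t),\qquad G(f,c)=\theta^2g_f(Q_t).$$
Also $w_c=\theta^3+\theta M^{-3}$ and $\theta\le w_f\le\theta+M^{-3}$. Therefore
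$$A_c=M^6\lambda_{c,f}\,g_f(Q_t)+O(M^3),\qquad A_f=-M^6\lambda_{c,f}\,g_f(Q_t)+O(M^3). \tag{6}$$
The first formula also holds when $Z=\{f\}$, and the second when $Z=\{c\}$.

**Cancellations.** If no station is on, then all $u_j$ and $A_f$ vanish. Equations (3)–(6) now give:

- For $Z=\emptyset$: $F_0=M^{-6}\sum_c\alpha_cg_k(Q_t)=M^{-6}\Phi\ge M^{-6}$.
- For $Z=\{c\}$: $F_0=\big(\Delta_c-\alpha_cg_k-\sum_f\lambda_{c,f}g_f\big)(Q_t)+O(M^{-3})=O(M^{-3})$.
- For $Z=\{f\}$: $F_0=\sum_tg_f(Q_t)\sum_k\lambda_{(t,k),f}+O(M^{-3})=O(M^{-3})$.
- For $Z=\{c,f\}$: the leading terms in (6) cancel, so $F_0=O(M^3)$.

The general bounds supply the remaining entries of the following table.

| Stations on, flags on | $F_0$ | Lower bound on $\sum_{i\in Z}B_i$ | $M^{-6}\sum_iB_i$ |
|---|---|---|---|
| $0,\ 0$ | $\ge M^{-6}$ | $0$ | $O(M^{-7})$ |
| $1,\ 0$ | $O(M^{-3})$ | $\theta M^{-1}$ | $O(M^{-2})$ |
| $0,\ 1$ | $O(M^{-3})$ | $\theta M^{-1}$ | $O(M^{-4})$ |
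| $1,\ 1$ | $O(M^3)$ | $\theta^3M^4$ | $O(M)$ |
| $0,\ \ge2$ | $O(1)$ | $\theta M$ | $O(M^{-4})$ |
| $\ge2,\ 0$ | $O(1)$ | $\theta^5M^4$ | $O(M^{-2})$ |
| all other cases | $O(M^6)$ | $\theta^7M^7$ | $O(M)$ |

The lower bounds in rows 2 and 3 come from a switch's penalty at itself. Row 4 uses the flag's penalty at the station. Rows 5–7 use the penalty between two switches of the same kind.

In each row, one term is at least $\theta^7M^p$ for some $p\ge-6$, and the negative contributions total at most $2R\theta^{-7}M^{p-1}$. By the choice of $M$, we get $F\ge\theta^7M^p/2\ge M^{-7}$. ∎

*Proof of Theorem 2.* Divide all rewards by $M^7$ and set $\epsilon=M^{-15}$. Now $F\ge M^{-14}$ at every pure strategy that does not encode a sink. If $\mu$ is a pure ε-CCE against pure deviations, then $\mathbb E_\mu F\le n\epsilon<M^{-14}$. So some strategy in the list encodes a sink, and we find it by inspection. ∎

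**Corollary 1.** *If $\gamma$ is part of the input, in binary, the hardness in Theorem 2 also holds for the uniform and own-state utilities of [JMS22].*

*Proof.* Take the game above with discount factor $1/2$. Modify each transition to return to the start with probability $1/2$, and use discount factor $\gamma'=1-\epsilon/18$.

Under any pure strategy, the new chain has long-run average reward $u_i/2$. After $s$ steps it is within $2^{1-s}$ of stationarity in $\ell_1$. So, from any initial distribution, the new utility $u_i'$ satisfies
$$|(1-\gamma')u_i'-u_i/2|\le4(1-\gamma').$$
Against pure deviations, a pure 1-CCE of the new game is therefore an ε-CCE of the old one. ∎
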